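# The Exact Error Floor of Multi-Complementary and Unlabeled Learning with Many Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multi-complementary and unlabeled learning* (MCUL), introduced by Cao, Liu and Xu, trains a $K$-class classifier from unlabeled examples and from examples carrying uniformly random sets of wrong labels. However, its guarantees do not say how much error would remain if the unlabeled data were used perfectly. In this paper, we determine this floor for balanced classes as $K\to\infty$. It applies to every learner that treats class names symmetrically, and it is attained when the classes have known disjoint supports.

We first compute the limit of the floor, assuming that the number of wrong labels left unexcluded for a class has a limit law whose finite part has finite mean. A special case is the Bayes error of unweighted planted matching, whose value had, to our knowledge, only been predicted. We then consider $K^2(\log K+t)$ complementary labels in sets of size $O(K/\log K)$, and show that the floor vanishes exactly when $t\ge0$. For sets of size $o(K/\log K)$, its limit has order $t^2$ just below this threshold. Finally, we find the limiting error of a random MCUL minimizer that is given the supports.

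## 1 Introduction

When there are many classes, ruling some of them out is easier than naming the right one. Complementary-label learning uses such exclusions as supervision [2, 3]. Cao, Liu and Xu [1] allowed each example to carry any number of exclusions, as did Feng et al. [4]. They also added unlabeled data to the risk estimator and proved error bounds that improve as these data accumulate.

It is natural to ask how far this improvement can go. At best, unlabeled data reveal the $K$ classes as clusters. The labels must then match the clusters to the class names. The clusters compete for the names, so an exclusion in one cluster is informative about the others. The error left in this matching problem is a floor for arbitrary losses and models.

In this paper, we compute the floor for balanced classes as $K\to\infty$. Our contributions are the following.

- We give its exact limit for mixtures of set sizes, under a convergence and finite-mean condition on the lists of unexcluded labels. Belief propagation approaches this limit when the clusters are known.
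- We characterize, for all mixtures, when the floor tends to zero. For sets of size $O(K/\log K)$, only the total number of labels determines the threshold. For sets of size $o(K/\log K)$, the transition has exponent exactly two.
- Given the clusters, a random minimizer of the MCUL risk with zero-one loss has the optimal threshold and at most twice the optimal error. We compute its limiting error as well.

Section 2 reviews earlier work. Section 3 presents the floor, Section 4 derives the thresholds, and Section 5 treats the MCUL estimator. Section 6 concludes. The longer proofs are in the appendix.

## 2 Review of Multi-Complementary and Unlabeled Learning

We first recall the estimator of [1], and then the known results on matching clusters to classes.

### 2.1 The MCUL Estimator

An example of size $c$ is a pair $(\boldsymbol x,\overline Y)$, where $(\boldsymbol x,y)\sim p$ and $\overline Y$ is a uniform $c$-subset of $[K]\setminus\{y\}$. The learner has $n_c$ independent examples of each size $c=1,\dots,K-1$, and $n_u$ unlabeled examples. With $\mathcal L(\boldsymbol g)=\sum_y\ell(\boldsymbol g,y)$, the MCUL estimator minimizes

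$$
\frac{\gamma}{n_u}\sum_{a}\mathcal L(\boldsymbol g(\boldsymbol x_a^u))
+\sum_c\frac{\alpha_c}{n_c}\sum_{a}\Big[(1-\gamma)\mathcal L(\boldsymbol g(\boldsymbol x_a^c))-\frac{K-1}{c}\sum_{y\in\overline Y_a^c}\ell(\boldsymbol g(\boldsymbol x_a^c),y)\Big]. \tag{1}
$$

Here $\gamma\in[0,1]$ and $\boldsymbol\alpha$ is a probability vector. For fixed $K$, the estimation error bound in [1] is $O(n_u^{-1/2}+\sum_cn_c^{-1/2})$. Two-point lower bounds for mixtures of corrupted samples appear in [5]. These results give rates rather than limiting errors.

### 2.2 Naming Clusters and Planted Matching

Castelli and Cover [6] introduced the idealization in which unlabeled data identify the mixture components and labels only name them. Dan et al. [7] treated $K$ classes through bipartite matching and obtained bounds of order $K\log K$ for ordinary labels.

Complementary labels lead to the *planted matching problem* [8]. In its unweighted form, a hidden perfect matching between two sets of size $K$ is mixed with independent edges of probability $\mu/K$. Semerjian, Sicuro and Zdeborová [9] used the nonrigorous cavity method to predict thresholds and errors in planted matching. Recursion (2) below adapts their equations to general list sizes.

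Moharrami, Moore and Xu [10] computed the overlap of the minimum-weight matching for exponential weights. The closest result is that of Ding, Wu, Xu and Yang [11], which places the unweighted threshold at $\mu=1$. Their bounds determine neither the error for $\mu>1$ nor the order at which it vanishes. Recent work treats thresholds for several views [12].

Our proof uses the concavity of the Bethe entropy [13] and its accuracy for counting matchings in tree-like graphs [14]. The difficulty is that the number of *perfect* matchings is not a local quantity in general [15]. We overcome this with a change of measure, in the spirit of the planting trick [16].

## 3 Proposed Lower Bound

In this section, we reduce learning to matching and then state the limiting error.

***Notations and Settings:*** Classes are balanced, so $p(y)=1/K$. Error means misclassification probability, and logarithms are natural. The counts $n_c$ may depend on $K$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

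For a permutation $\sigma$ of $[K]$, let $p^\sigma$ be the law of $(\boldsymbol x,\sigma(y))$. We call $y$ the *cluster* and $\sigma(y)$ its *label*. A learner is *symmetric* if renaming the labels in its input renames its output, in distribution.

### 3.1 The Error Floor

Draw $\sigma$ uniformly, sample from $p^\sigma$, and reveal the cluster of every example. Let $S_i$ be the list of labels that no example from cluster $i$ excludes, and put $D_i=|S_i|-1$. The posterior of $\sigma$ is uniform on the permutations with $\sigma(i)\in S_i$ for all $i$. Define

$$
\xi_{ij}=\mathbb P(\sigma(i)=j\mid S_1,\dots,S_K),\qquad
R_K^*=1-\frac1K\sum_i\mathbb E\max_j\xi_{ij}.
$$

**Lemma 1.** *For every balanced $p$ and every $n_u$, each symmetric learner has expected error at least $R_K^*$ on $p$. For an arbitrary learner, the same bound holds on average over $p^\sigma$. If the clusters have disjoint supports known to the learner, a symmetric learner attains it.*

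*Proof.* Given the clusters, all features are independent of $\sigma$ and of the complementary sets. A learner that is told the clusters of the training and test points therefore does best by maximizing $\xi_{ij}$ over $j$, with ties broken at random. Its error is $R_K^*$, and known disjoint supports supply the information it needs. Finally, a symmetric learner has the same expected error on every $p^\sigma$. ∎

### 3.2 The Limit of the Floor

Let $\nu$ be a law on $\{0,1,\dots,\infty\}$. Put $b=\nu(\infty)$ and $\mu=\sum_{d<\infty}d\,\nu(d)$, and assume $\mu<\infty$. Let $D\sim\nu$. If $\mu>0$, let $D^*$ take each finite value $d$ with probability $d\nu(d)/\mu$.

**Definition 1 (Limiting Risk).** Start from $Y_0=B_0=1$ and define laws recursively by

$$
A_r=\sum_{k=1}^{D}Y_{r,k},\qquad
B_{r+1}=b+\sum_{l=1}^{\mathrm{Poi}(\mu)}\Big(\frac1{B_{r,l}}+\sum_{k=1}^{D_l^*-1}Y_{r,l,k}\Big)^{-1},\qquad
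Y_{r+1}=\frac1{B_{r+1}+1/A_r}. \tag{2}
$$

Extra subscripts denote independent copies, the inputs of each formula are independent, and $A_r=\infty$ when $D=\infty$. With $B_r$ independent of $D$ and the $Y_{r,k}$, set

$$
\mathcal R_r(\nu)=1-\mathbb E\left[\mathbf 1_{D<\infty}\frac{\max(1,B_rY_{r,1},\dots,B_rY_{r,D})}{1+B_r\sum_{k\le D}Y_{r,k}}\right].
$$

**Theorem 2 (Exact error floor).** *The sequence $\mathcal R_r(\nu)$ is nonincreasing, with limit $\mathcal R(\nu)$. If $D_1$ converges in law to $\nu$ and $\mu<\infty$, then*

$$\lim_{K\to\infty}R_K^*=\mathcal R(\nu).$$

*Given the clusters, $r$ rounds of belief propagation have limiting error $\mathcal R_r(\nu)$.*

Appendix A contains the proof, and the algorithm is given there in (3).

**Remark 1.** The proof also covers the unweighted planted matching model. For every finite $\mu$, the least expected fraction of vertices whose partner is guessed wrongly tends to $\mathcal R(\mathrm{Poi}(\mu))$.

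## 4 Label Thresholds of MCUL

In this section, we express the floor in terms of the sample. The first result needs no assumption on the mixture.

**Theorem 3 (Vanishing error).** *We have $R_K^*\to0$ if and only if $\limsup_K\mathbb E\min(D_1,d)\le1$ for every fixed integer $d$.*

Let $T=\sum_cc\,n_c$ be the total number of complementary labels. Put $\omega_c=\log\frac{K-1}{K-1-c}$, and let $\zeta$ be standard normal. Sums run over the sizes in use.

**Theorem 4 (Mixtures of set sizes).**

1. *For every mixture, $T\ge K^2\log K-o(K^2)$ implies $R_K^*\to0$.*
2. *Suppose all sizes are $O(K/\log K)$ and $T/K^2-\log K\to t\in\mathbb R$. Then $R_K^*\to0$ if and only if $t\ge0$. If also $K^{-3}\sum_cc^2n_c\to v$, then $R_K^*\to\mathcal R(\nu)$, where $\nu$ is Poisson with random mean $\exp(-t+\sqrt v\,\zeta-v/2)$.*
3. *Suppose all sizes are at most $(1-\delta)K$ for a fixed $\delta>0$. Put $I=K^{-1}\sum_cn_c\omega_c$ and $V=K^{-1}\sum_cn_c\omega_c^2$. If $V\to\infty$ and $(I-\log K)/\sqrt V\to s$, then $R_K^*\to\mathbb P(\zeta>s)$.*

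For sizes $o(K/\log K)$, part 2 has $v=0$ and $\nu=\mathrm{Poi}(e^{-t})$. The next theorem shows that the limit then has order $t^2$ as $t\uparrow0$.

**Theorem 5 (Order of the transition).** *As $\varepsilon\downarrow0$,*

$$(0.44-o(1))\,\varepsilon^2\le\mathcal R(\mathrm{Poi}(1+\varepsilon))\le(2+o(1))\,\varepsilon^2.$$

These three theorems are proved in Appendix B.

**Remark 2.** At $t=v=0$, guessing within each list separately has limiting error $1/e$, whereas the floor tends to zero. Grouping labels into sets of size $O(K/\log K)$ does not move the threshold. Larger sets can move it. For size $\lfloor K/2\rfloor$, the typical size in the experiments of [1], part 3 places the transition at $T\sim K^2\log K/(2\log2)$.

## 5 Comparison with the MCUL Estimator

Suppose the disjoint supports are known. Take as the model the $K!$ bijections from clusters to labels, and use the zero-one loss. Choose any $\gamma$, and any $\boldsymbol\alpha$ that is positive on the sizes in use. Let $R_K^{\rm MCUL}$ be the expected error of a uniformly random minimizer of (1).

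**Theorem 6.** *We always have $R_K^*\le R_K^{\rm MCUL}\le2R_K^*$. Under the assumptions of Theorem 2,*

$$\lim_K R_K^{\rm MCUL}=1-\lim_r\mathbb E\Big[\frac{\mathbf 1_{D<\infty}}{1+A_rB_r}\Big].$$

*If $b=0$ and $\mu>1$, this limit is strictly larger than $\mathcal R(\nu)$.*

The proof is in Appendix C. In this setting, tuning $\gamma$ or the positive weights $\alpha_c$ changes nothing. A different decision rule can lower the error, but it cannot improve the threshold.

## 6 Conclusion

We computed the many-class limit of the error that remains when unlabeled data reveal balanced classes perfectly. We also located its threshold and, for small sets, found the order of the transition. The exact constant in Theorem 5 remains open, as does the limit formula when $\mu=\infty$.

## Appendix

### A. Proof of Theorem 2

#### A.1 Fixed list sizes and long lists

By symmetry, $(D_i)$ is independent of $\sigma$. Given both, the lists are independent, and $S_i$ is uniform among the sets of size $L_i=D_i+1$ that contain $\sigma(i)$.

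The indicators assigning examples to clusters are negatively associated, meaning that increasing functions of disjoint groups of them have nonpositive covariance [17]. Given the assignment, the $D_i$ are independent, and $\mathbb P(D_i\le d)$ increases with the set of examples in cluster $i$. Hence $K^{-1}\sum_i\mathbf 1_{D_i\le d}$ has variance at most $1/K$.

It therefore suffices to treat the *list model*, in which the $D_i$ are deterministic and their empirical law converges to $\nu$.

Call a cluster *short* if $D_i\le d_K$, and *long* otherwise. Let $n$ be the number of short clusters. Choose $d_K\to\infty$ slowly enough that $n/K\to1-b$ and $K^{-1}\sum_{\rm short}D_i\to\mu$. We use the following notation:

- $G$ is the bipartite graph joining each short cluster to the labels in its list. It includes all $K$ labels.
- $M$ is the matching in $G$ given by $\sigma$.
- $U$ is the collection of long lists.
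- $F$ is the set of labels not covered by $M$.

**Lemma 7.** *We have $I(M;U\mid G)=o(K)$ and $\sum_{i\text{ long}}\mathbb E\max_j\xi_{ij}=o(K)$.*

*Proof.* Put $m=K-n$. Since $U$ is independent of $(M,G)$ given $F$, we have $I(M;U\mid G)\le I(F;U)$. If $b=0$, both claims follow from $m=o(K)$ and $H(F)\le\log\binom Km$.

Let $b>0$, and let sums range over long clusters. The variables $\ell_i=|S_i\cap F|$ tend to infinity in probability, and $\mathbb E\ell_i=(1+o(1))L_im/K$, uniformly in $i$. Let $Q$ count the bijections from long clusters to $F$ that respect the lists. Comparing the law of $U$ given $F$ with independent uniform lists gives

$$0\le I(F;U)\le\mathbb E\log Q-\log m!-\sum_i\log(L_i/K).$$

Brègman's inequality [18] states that $\log Q\le\sum_i\ell_i^{-1}\log\ell_i!$. By Stirling's formula and Jensen's inequality,

$$\mathbb E\log Q\le\sum_i\log(L_im/K)-m+o(K).$$

Since $\log m!\ge m\log m-m$, the first claim follows.

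The first display also gives $\mathbb E\log Q\ge\sum_i\mathbb E\log\ell_i-O(K)$. Let $p_i$ be the largest posterior probability for $\sigma(i)$ given $(U,F)$. Subadditivity of entropy gives $\log Q\le\sum_i[\log2+(1-p_i)\log\ell_i]$. Thus $\sum_i\mathbb E[p_i\log\ell_i]=O(K)$, and so $\sum_i\mathbb Ep_i=o(K)$. Revealing $F$ can only help, and it makes $G$ irrelevant to the long clusters. This proves the second claim. ∎

Lemma 7 settles the case $b=1$, so assume $b<1$ from now on.

#### A.2 The local limit

Call a neighboring cluster of a label its *owner* if their edge belongs to $M$, and a *rival* otherwise. Each nonowner $i$ lists a given label independently with probability $D_i/(K-1)$. Breadth-first exploration therefore shows that $(G,M)$, rooted at a uniform vertex $o$, converges locally to the following tree.

- An *open* label is owned by its parent. Its children are $\mathrm{Poi}(\mu)$ rivals.
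- A *taken* label also has $\mathrm{Poi}(\mu)$ rival children. With probability $\nu(d)$, $d<\infty$, it has in addition an owner child with $d$ taken children. With probability $b$, it has no owner in $G$.
- A rival has $D^*$ children. One is open and the others are taken.
- A label at the root is taken. A cluster at the root has one open child and $D$ taken children, with $D$ conditioned to be finite.

Children are ordered at random. Write $\mathbb T$ for the tree without the marks of $M$. The mean degree also converges, so the root degrees are uniformly integrable.

We use the standard fact that, in a local limit of uniformly rooted finite graphs, a property holding almost surely at the root holds almost surely at every vertex [19, Lemma 2.3].

On $G$ or $\mathbb T$, define belief propagation by $Y^{(0)}_{j\to i}=1$ and

$$
X^{(r)}_{i\to j}=\Big(\sum_{j'\sim i,\ j'\ne j}Y^{(r)}_{j'\to i}\Big)^{-1},\qquad
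Y^{(r+1)}_{j\to i}=\Big(b+\sum_{i'\sim j,\ i'\ne i}X^{(r)}_{i'\to j}\Big)^{-1}. \tag{3}
$$

We claim that $Y^{(r)}$ is the likelihood ratio of "open" to "taken" for the unmarked subtree of depth $2r$. Suppose this holds for $r$. A cluster with child subtrees $\tau_1,\dots,\tau_d$ has owner probability $\theta$ and rival intensity $\beta$, where

$$
\theta=\nu(d)\prod_kP_{\rm taken}(\tau_k),\qquad
\beta=\nu(d)\sum_kP_{\rm open}(\tau_k)\prod_{l\ne k}P_{\rm taken}(\tau_l).
$$

Thus $\theta/\beta=X^{(r)}$. A label with $m$ specified cluster subtrees has probability $\frac{e^{-\mu}}{m!}\prod_l\beta_l$ if it is open. If it is taken, the probability is

$$\frac{e^{-\mu}}{m!}\Big(b\prod_l\beta_l+\sum_l\theta_l\prod_{l'\ne l}\beta_{l'}\Big).$$

The ratio of these two probabilities is $Y^{(r+1)}$, which proves the claim.

At a cluster root, the posterior given depth $2r+1$ is therefore proportional to the incoming $Y^{(r)}$. These messages have the law of $1/B_r$ at open labels and of $Y_r$ at taken labels. Choosing the largest message, and guessing on long clusters, has limiting error $\mathcal R_r(\nu)$. This error is nonincreasing in $r$, because deeper neighborhoods contain more information.

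By convergence of likelihood ratios, the messages have almost sure limits $X,Y\in[0,\infty]$ satisfying (3). Both limits are positive on edges of $M$, and both are finite on the other edges. Hence

$$\pi_{ij}=\frac{X_{i\to j}Y_{j\to i}}{1+X_{i\to j}Y_{j\to i}}$$

is well defined, with value $1$ if the product is infinite. On edges at the root, it equals $\mathbb P(ij\in M\mid\mathbb T)$. At a cluster, $\pi$ is proportional to the incoming $Y$. At a label, the probabilities of having no owner and of each possible owner are proportional to $b$ and the incoming $X$.

It remains to show that the full posterior $\xi$ agrees with $\pi$ in the limit.

#### A.3 The Bethe entropy

A *fractional matching* is a vector $f_e\ge0$ with $f_v:=1-\sum_{e\ni v}f_e\ge0$ at every vertex. Put $|f|=\sum_ef_e$ and $\psi(u)=-u\log u+(1-u)\log(1-u)$. The Bethe entropy is

$$\mathcal H(f)=\sum_vs_v(f),\qquad s_v(f)=\tfrac12\sum_{e\ni v}\psi(f_e)-f_v\log f_v.$$

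The function $s_v$ depends on the probability vector $(f_v,(f_e)_{e\ni v})$, and $|s_v|\le1+\deg v$. Write $h$ for the binary entropy. The concavity in the next lemma is due to Vontobel [13], and we also need its equality case.

**Lemma 8.** *The function $s_v$ is concave. Suppose a random probability vector $f$ has mean $\bar f$ and $\mathbb Es_v(f)=s_v(\bar f)$. Then $f=\bar f$ almost surely, unless $\bar f_v=0$ and $\bar f$ is positive on exactly two edges.*

*Proof.* We have $2s_v=\Psi+h(f_v)$, where $\Psi$ sums $\psi$ over all coordinates. On faces with at most two positive coordinates, $\Psi=0$.

Consider a point $u$ with at least three positive coordinates, and a nonzero tangent vector $z$ to its face. Note that $\psi''(u)=-(1-2u)/(u(1-u))$. If all $u_k\le1/2$, at most one equals $1/2$, so $\sum_k\psi''(u_k)z_k^2<0$.

If $u_1>1/2$, put $\phi(u)=u(1-u)/(1-2u)$. Since $\phi(u)/u$ strictly increases on $(0,1/2)$, we have $\sum_{k\ne1}\phi(u_k)<\phi(1-u_1)$. Cauchy–Schwarz and $z_1=-\sum_{k\ne1}z_k$ give

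$$\frac{z_1^2}{\phi(1-u_1)}<\sum_{k\ne1}\frac{z_k^2}{\phi(u_k)}.$$

So the Hessian is again negative. Thus $\Psi$ is concave, and strictly concave inside every face with at least three coordinates. Since $f$ lies in the face of $\bar f$, the equality case follows from this and the strict concavity of $h$. ∎

Let $Z_G(w)=\sum_{M'}\prod_{e\in M'}w_e$, where the sum is over all matchings of $G$. The next lemma follows the usual correlation-decay argument [14, 20].

**Lemma 9.** *The following bounds hold, with error terms that depend only on $G$ (and on $w$) and have expectation $o(K)$.*

1. *Every law on matchings of $G$ with edge marginals $f$ has entropy at most $\mathcal H(f)+o(K)$.*
2. *For each fixed scalar $w\ge1$ and every fractional matching $f$, we have $\log Z_G(w)\ge\mathcal H(f)+|f|\log w-o(K)$.*

*Proof.* First take a graph $J$ with maximum degree at most $\Delta$, girth at least $\kappa$, and weights in $(0,W]$. Put $\Gamma(w)=\max_f[\mathcal H(f)+\sum_ef_e\log w_e]$. We show that

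$$|\log Z_J(w)-\Gamma(w)|\le\epsilon_{\Delta,W}(\kappa)\,|V(J)|,\qquad \lim_{\kappa\to\infty}\epsilon_{\Delta,W}(\kappa)=0. \tag{4}$$

For $0<\lambda\le1$, consider the recursion

$$\rho_{u\to v}=\Big(1+\lambda\sum_{u'\sim u,\ u'\ne v}w_{uu'}\rho_{u'\to u}\Big)^{-1}$$

on values in $[(1+\Delta W)^{-1},1]$. It contracts the sup norm of the logarithms by the factor $\Delta W/(1+\Delta W)$. At its fixed point, let $f^\lambda_{uv}$ have odds $\lambda w_{uv}\rho_{u\to v}\rho_{v\to u}$. Substitution gives

$$f_u^\lambda=\Big(1+\lambda\sum_{v\sim u}w_{uv}\rho_{v\to u}\Big)^{-1},\qquad f^\lambda_{uv}(1-f^\lambda_{uv})=\lambda w_{uv}f^\lambda_uf^\lambda_v.$$

The second identity is the stationarity condition for $\Gamma(\lambda w)$, so $f^\lambda$ is a maximizer by concavity. Differentiating in $\log\lambda$ gives

$$\Gamma(w)=\int_0^1\sum_ef_e^\lambda\,\frac{d\lambda}\lambda,\qquad
\log Z_J(w)=\int_0^1\sum_eP_\lambda(e)\,\frac{d\lambda}\lambda,$$

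where $P_\lambda(e)$ is the probability of $e$ under the weights $\lambda w$.

Under these weights, the true odds of $e=uv$ are $\lambda w_e(Z_{J-u}/Z_{J-e})(Z_{J-u-v}/Z_{J-u})$. Both ratios can be expanded by the identity

$$\frac{Z_{J'-u}}{Z_{J'}}=\Big(1+\lambda\sum_{u'\sim u}w_{uu'}\frac{Z_{J'-u-u'}}{Z_{J'-u}}\Big)^{-1}.$$

The expansion agrees with the recursion for $\rho$ to a depth that grows with $\kappa$. Both odds are at most $\lambda W$, so contraction gives $|P_\lambda(e)-f_e^\lambda|\le\lambda\cdot o_\kappa(1)$. This proves (4).

Now fix $\delta\in(0,1/2)$. By local convergence and uniform integrability, there is a $\Delta$ with the following property. For every $\kappa$, deleting at most $\delta K+o(K)$ edges of $G$ in expectation leaves such a graph $J$. Each deletion changes the entropy, $\mathcal H$ and $|f|$ by $O(1)$, and does not increase $Z$. Part 2 therefore follows from (4).

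For part 1, discard each matched edge of $J$ independently with probability $\delta$. The new marginals are $f'=(1-\delta)f$. The entropy falls by at most $h(\delta)|E(J)|$, and $\mathcal H$ changes by $o_\delta(1)K$.

On the support of $f'$, put $w_{uv}=f'_{uv}(1-f'_{uv})/(f'_uf'_v)\le\delta^{-2}$. Then $f'$ is stationary, so it attains $\Gamma(w)$. By the Gibbs inequality and (4), the new entropy is at most

$$\log Z_J(w)-\sum_ef'_e\log w_e\le\mathcal H(f')+o_\kappa(1)K.$$

Let $K\to\infty$, then $\kappa\to\infty$, and then $\delta\to0$. ∎

#### A.4 From almost complete matchings to complete ones

Let $N_k$ count the matchings of $G$ that miss exactly $k$ short clusters. The posterior of $M$ given $G$ is uniform, so $H(M\mid G)=\mathbb E\log N_0$.

**Lemma 10.** *For every $w\ge1$,*

$$\mathbb E\log N_0\ge\mathbb E\log Z_G(w)-n\log w-2K/\sqrt w.$$

*Proof.* Let $\mathbb E_0$ refer to independent uniform lists of sizes $L_i$, with nothing planted. The law of $G$ has density $N_0/\mathbb E_0N_0$ with respect to this null law.

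Under the null law, the expected number of matchings covering exactly a set $C$ of clusters is $\frac{K!}{(K-|C|)!}\prod_{i\in C}(L_i/K)$. Since $L_i\ge1$ and $n\le K$,

$$\mathbb E\frac{N_k}{N_0}\le\frac{\mathbb E_0N_k}{\mathbb E_0N_0}\le\binom nk\frac{K^k}{k!}\le\frac{K^{2k}}{(k!)^2}.$$

Therefore

$$\mathbb E\frac{Z_G(w)}{w^nN_0}\le\sum_k\frac{(K^2/w)^k}{(k!)^2}\le e^{2K/\sqrt w}.$$

Jensen's inequality finishes the proof. ∎

#### A.5 The posterior is local

Apply the formula for $\pi$ to the round-$r$ messages on $G$. Divide each edge value by the maximum of $1$ and the total values at its two endpoints. This gives a fractional matching $f^{(r)}$ by a local rule.

On $\mathbb T$, the rule converges almost surely to $\pi$, which saturates every cluster. Hence $(n-\mathbb E|f^{(r)}|)/K\to0$ as $K\to\infty$ and then $r\to\infty$. Apply Lemma 9(2) and Lemma 10 to $f^{(r)}$, and let $K$, $r$ and $w$ tend to infinity in that order. We obtain

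$$H(M\mid G)\ge(n+K)\,\mathbb Es_o(\pi)-o(K).$$

On the other hand, Lemma 9(1) and Lemma 7 give

$$\mathbb E\mathcal H(\xi)\ge H(M\mid G,U)-o(K)\ge H(M\mid G)-o(K).$$

Take any subsequential local limit $(\mathbb T,M,\xi)$. Such limits exist because the marks lie in $[0,1]$. The two displays and uniform integrability give $\mathbb Es_o(\xi)\ge\mathbb Es_o(\pi)$.

In the finite graph, $\xi_e-\mathbf 1_{e\in M}$ is orthogonal to every function of $G$. In the limit, therefore, $\mathbb E[\xi_e\mid\mathbb T]=\pi_e$ on the edges at the root. So the conditional Jensen inequality for $s_o$ is an equality.

Call a vertex *bad* if $\xi\ne\pi$ on one of its edges. By Lemma 8, at every bad vertex $\pi$ puts all its mass on exactly two edges. One of them is in $M$, since the truth has positive posterior probability. The vector $\xi$ is supported on the same two edges and so differs from $\pi$ on both. Their other endpoints are therefore bad.

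At a bad label, every incoming $X$ is finite, since otherwise $\pi$ would be a point mass. It follows that $b=0$ and that exactly one rival has $X>0$. Call a rival with $X>0$ *live*. This rival is bad, and so is the label it owns. A bad label at the root thus starts an infinite chain of labels, each with exactly one live rival.

When $b=0$, recursion (3) shows that a rival is live exactly when the label it owns has a live rival. The probability $a$ of being live therefore satisfies

$$a=1-e^{-\mu a}. \tag{5}$$

By Poisson thinning, a chain of length $k$ has probability $a(\mu e^{-\mu a})^k$. If $a>0$, then $\mu a<e^{\mu a}-1=ae^{\mu a}$, so this probability tends to zero. If $a=0$, it is zero. Hence no label is bad, and $\xi=\pi$ almost surely.

With Lemma 7, we conclude that

$$R_K^*\to1-(1-b)\,\mathbb E\big[\max_j\pi_{oj}\mid o\text{ is a cluster}\big]=\mathcal R(\nu).\qquad∎$$

### B. Proofs of Theorems 3, 4 and 5

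Suppose $b=0$. At a cluster root, let $1/B$ be the limiting message of the open child, and let $A$ be the sum of the other messages. The true label has posterior probability $1/(1+AB)$. The expected posterior entropy is therefore $\bar H=\mathbb E\log(1+AB)$.

Passing from a taken label to the children of its owner defines a branching process with offspring law $\nu$. Say that the label *survives* if this process is infinite, and let $q$ be the probability of survival. By (3), a label that does not survive has $Y=0$. Let $N\sim\mathrm{Bin}(D,q)$ count the surviving children of an owner.

**Lemma 11.** *If $b=0$ and $1<\mu<\infty$, then $\bar H\ge\mathbb E\log\max(N,1)>0$. In particular, $\mathcal R(\nu)>0$.*

*Proof.* Here $q>0$ and $\mathbb P(N\ge2)>0$. As likelihood ratios, $Y_r$ and $B_r$ have mean at most $1$. Hence $\mathbb E[A_rB_{r+1}]\le\mu$, and uniform integrability gives $H_r:=\mathbb E\log(1+A_rB_{r+1})\to\bar H$.

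Put $u_r=\mathbb E[\log Y_r\mid\text{survival}]$. Then $u_0=0$, and $u_r\le\log(1/q)$ by Jensen's inequality. On survival, the inequality of arithmetic and geometric means gives

$$\log A_r\ge\log N+\frac1N\sum_{k\text{ surviving}}\log Y_{r,k}.$$

Since $Y_{r+1}=A_r/(1+A_rB_{r+1})$, we get

$$q\,u_{r+1}\ge q\,u_r+\mathbb E\log\max(N,1)-H_r.$$

By induction every $u_r$ is finite. If $\bar H<\mathbb E\log\max(N,1)$, then $u_r\to\infty$, which contradicts its upper bound. ∎

**Proof of Theorem 3.** Suppose the condition holds. Every subsequential limit $\nu$ of the law of $D_1$ then has $b=0$ and $\mu\le1$. Equation (5) forces $\mathbb P(B>0)=a=0$, so $\mathcal R(\nu)=0$. Theorem 2 gives $R_K^*\to0$.

Suppose it fails for some $d$. Along a subsequence, $\min(D_1,d)$ converges to a law with mean greater than $1$. Exclude further wrong labels at random until each list has $\min(D_i,d)$ wrong labels. This cannot increase the Bayes error, and it produces a list model as in Appendix A. Its limiting error is positive by Lemma 11. ∎

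**Proof of Theorem 4.** Part 1 follows from Theorem 3 and

$$\mathbb ED_1=(K-1)\prod_c\Big(1-\frac c{K(K-1)}\Big)^{n_c}\le Ke^{-T/K^2}.$$

Let $\Omega$ be the sum of $\omega_c$ over the examples in cluster 1, and put $\Lambda=(K-1)e^{-\Omega}$. The variable $\Omega$ is a sum of independent terms, with mean $I$ and variance $(1-1/K)V$. Given the sizes $c_a$ of the examples in the cluster, the $k$th factorial moment of $D_1$ is

$$\prod_{l=0}^{k-1}\Big[(K-1-l)\prod_a\Big(1-\frac{c_a}{K-1-l}\Big)\Big]. \tag{6}$$

In part 2, $K^{-3}\sum_cc^2n_c$ is bounded, so we may assume that it converges to $v$. Expanding $\omega_c$ gives $I=\log K+t+v/2+o(1)$ and $V\to v$. The summands are uniformly $o(1)$, so $\log\Lambda$ converges in law to $-t-v/2+\sqrt v\,\zeta$.

Expression (6) equals $\Lambda^k\exp(O_k((1+\Omega)/K))$. The method of moments, applied conditionally, gives the stated mixed Poisson limit. Its mean is $e^{-t}$, so Theorems 2 and 3 apply.

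In part 3, the summands are bounded and $V\to\infty$. Hence $\log\Lambda/\sqrt V$ converges in law to $\zeta-s$. By (6), $D_1$ has conditional mean $\Lambda$ and conditional variance at most $\Lambda$. Its limit law therefore has mass $\mathbb P(\zeta>s)$ at $\infty$ and the remaining mass at $0$. For this law, $\mathcal R(\nu)=\mathbb P(\zeta>s)$. ∎

**Proof of Theorem 5.** Let $\mu=1+\varepsilon$ and $\mathcal R=\mathcal R(\mathrm{Poi}(\mu))$. Here $q=1-e^{-\mu q}$, so $q\sim2\varepsilon$ and $N\sim\mathrm{Poi}(\mu q)$. Lemma 11 and (5) give $\mathbb P(B>0)=q$.

The event $E=\{B>0,\ N\ge1\}$ has probability $q^2$. Outside $E$, the posterior is a point mass. On $E$, it has at most $N+1$ atoms. Therefore

$$\mathcal R\le q\,\mathbb E\frac N{N+1}\le\frac{\mu q^2}2=(2+o(1))\varepsilon^2.$$

Fano's inequality on $E$ and the concavity of $h$ give

$$\bar H\le q^2h(\mathcal R/q^2)+q\,\mathbb E\log\max(N,1).$$

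Combining this with Lemma 11,

$$h(\mathcal R/q^2)\ge\frac{1-q}{q^2}\,\mathbb P(N\ge2)\log2\ \longrightarrow\ \frac{\log2}2.$$

Since $h(0.11)<(\log2)/2$, we obtain $\mathcal R\ge0.11\,q^2$ for small $\varepsilon$. ∎

### C. Proof of Theorem 6

For the zero-one loss, $\mathcal L\equiv K-1$. At a bijection $\tau$, the risk (1) equals

$$\sum_c\frac{\alpha_c(K-1)}{c\,n_c}\,\#\{\text{examples of size }c\text{ that exclude the prediction of }\tau\}.$$

Its minimizers are exactly the bijections that respect all lists. A uniform minimizer is thus an independent draw from the posterior, and

$$R_K^{\rm MCUL}=1-\frac1K\sum_{i,j}\mathbb E\xi_{ij}^2.$$

The inequalities $(\max_j\xi_{ij})^2\le\sum_j\xi_{ij}^2\le\max_j\xi_{ij}$ prove the first claim. The limit follows from Lemma 7 and Appendix A.5, because $\mathbb E\sum_j\pi_{oj}^2$ is the expected posterior probability of the true label.

Finally, let $b=0$ and $\mu>1$. Equality with $\mathcal R(\nu)$ would require $\pi$ to be uniform on its support almost surely. By Lemma 11, with positive probability $B>0$ and some taken child has $Y>0$. Uniformity would force $BY=1$ on this event. But $B$ is independent of the taken children. It is also a nonzero compound Poisson variable, so it is not constant on $\{B>0\}$. The inequality is therefore strict. ∎
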